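# Adaptive Multi-Frequency Spherical Near-Field Measurements With Additive Sample Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*—The joint sparse recovery theorem of Valdez, Rezac, Wakin, and Gordon estimates $N_D$ Wigner D-function coefficients at $N_f$ frequencies from $O(N_D^{1/6}sL^4)$ measurements. Here $s$ is the sparsity after a Fourier transform across frequency and $L=\ln(N_DN_f)$. We show that adaptive sampling separates $N_D^{1/6}$ from $s$. If the $s$ entries lie in $k$ modes, then $O((N_D^{1/6}k+s)L^4)$ adaptive polychromatic measurements suffice. If each of the $k$ modes has $J$ Fourier terms and kurtosis at most $\nu$ across the band, then $O((N_D^{1/6}\nu+J)kL^4)$ monochromatic measurements, taken in two batches, suffice. These guarantees hold for each fixed device with probability 0.9 and are stable under bounded noise and model error. For the full Wigner system with $k$ at most the band limit, both counts are optimal up to logarithms. In that range, every stable nonadaptive method needs $N_D^{1/6}kJ$ measurements up to logarithms, even with polychromatic excitation.**

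***Index Terms*—Adaptive sampling, antenna measurements, broadband antennas, compressed sensing, Wigner D-functions.**

## I. Introduction

The cost of a spherical near-field antenna test grows with both the electrical size of the device and the number of frequencies of interest. Compressed sensing (CS) lowers this cost when few of the device's Wigner D-function coefficients (WDFCs) are significant. Valdez, Rezac, Wakin, and Gordon [1] extended CS to broadband tests by treating position and frequency together as a joint bounded orthonormal system (JBOS).

Their guarantee has an oversampling factor $N_D^{1/6}$, which arises because some Wigner D-functions concentrate in narrow bands of polar angle. A design fixed in advance must cover every such band, and must do so for every degree of freedom in frequency. In this article, we show that an adaptive design needs this factor only to locate the active modes.

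The rest of this section states the problem and reviews related work. Section II gives the measurement model and the CS results we use. Section III states our theorems and Section IV concludes. All proofs appear in the Supplementary Material, Section V.

### A. Notation

For a matrix or row vector $X$ with $m$ columns, set $\|X\|_{\rm av}=\|X\|_F/\sqrt m$. The matrix $X_S$ agrees with $X$ on the rows in $S$ and vanishes elsewhere. The error of the best $s$-entry approximation of $X$ in the entrywise $\ell_p$ norm is $\sigma_s(X)_p$. We write $N=N_DN_f$ and $L=\ln N$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

### B. Problem Statement

*Problem 1:* Let the columns of $A\in\mathbb C^{N_D\times N_f}$ hold a device's WDFCs at $N_f$ equispaced frequencies. Determine how many noisy scalar near-field readings are needed to estimate $A$ when later measurements may depend on earlier readings.

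We call the rows of $A$ *modes*. As in [1], let $B=N_f^{-1/2}AU_F^*$, where $U_F$ is the unitary DFT matrix, so that $\|A\|_{\rm av}=\|B\|_F$. A row of $A$ is *$J$-sparse in delay* if the corresponding row of $B$ has at most $J$ nonzero entries.

### C. Approach and Contributions

Our schemes first select $k$ modes and then design measurements for those modes. We obtain three results.

1) With monochromatic measurements, the count $N_D^{1/6}kJ$ of [1] becomes $N_D^{1/6}k\nu+kJ$, up to logarithms (Theorem 5). Here $\nu$ bounds the kurtosis of the active modes, and $\nu=J$ is always valid for modes that are $J$-sparse in delay.

2) With polychromatic measurements, no kurtosis assumption is needed, and the $s$ entries may be distributed arbitrarily among the $k$ modes. The count $N_D^{1/6}s$ becomes $N_D^{1/6}k+s$. Low rank gives a further reduction (Theorem 7).

3) For the full Wigner system with $k\le n_{\max}$, these counts are optimal up to logarithms, and the gains require adaptivity (Theorem 9).

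### D. Prior Work

*1) Sparse Signal Model:* Single-frequency guarantees were proved for the sphere in [2], [3] and for the rotation group in [4]. The closest result to ours is [1, Th. 8]. The restricted isometry estimate of [5] removes one logarithm from it, and [6] saves another for flat orthogonal matrices. All of these results use nonadaptive designs. By Theorem 9, such designs cannot improve [1, Th. 8] by more than logarithms on the classes considered there.

Adaptive near-field scanning has been studied empirically [7]. Estimating a support and then designing constrained measurements for it was proposed by Davenport *et al.* [8]. Finding a joint support from random combinations of columns is due to Mishali and Eldar [9]. Per-signal $\ell_2$ error bounds from restricted isometries go back to [10]. Our least-squares designs come from [11]–[13].

The halving strategy in Theorem 7(a) follows the batch sparse recovery method of Andoni *et al.* [14], in which each vector can be measured separately. A near-field probe cannot isolate a mode, so errors in modes already estimated contaminate later readings. Our proof controls this feedback.

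*2) Low-Rank Signal Model:* Guarantees for low-rank near-field recovery were left open in [1]. We give one for adaptive polychromatic sampling, using randomized range finding [15] in the spirit of adaptive matrix completion [16].

## II. Background

### A. Spherical Near-Field Measurements

Let $x=(\alpha,\beta,\gamma)$ range over $[0,2\pi)\times[0,\pi]\times[0,2\pi)$ with the uniform probability measure. Let $D_n^{\mu m}$ be the entries of the unitary Wigner matrices, with $n\le n_{\max}$ and $n_{\max}\geq1$. There are $N_D\asymp n_{\max}^3$ of them. The preconditioned functions

$$\phi_i(x)=\sqrt{\tfrac{\pi}{2}(2n+1)\sin\beta}\;D_n^{\mu m}(x),\qquad i=(n,m,\mu),$$

are orthonormal. The inequality $\sqrt{\sin\beta}\,|D_n^{\mu m}|\le C(2n+1)^{-1/4}$ of [17] gives $|\phi_i|^2\le CN_D^{1/6}$. Our upper bounds use only these two facts. They therefore also apply to the Gauss-Legendre system used in [1] and to subsystems such as $\mu=\pm1$.

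A measurement at position $x$ with excitation $v\in\mathbb C^{N_f}$ returns

$$y=\phi(x)^TAv+\text{noise},\qquad |\text{noise}|\le\eta_0. \tag{1}$$

The noise may depend arbitrarily on $A$ and on everything drawn or measured so far. A *monochromatic* measurement has $v=e_f$, a standard basis vector. A *polychromatic* measurement may use any $v$ with $\|v\|_\infty\le1$. Our schemes use only basis vectors and sign vectors, the two types considered in [1]. A scheme is *nonadaptive* if all pairs $(x,v)$ are chosen, possibly at random, before any reading is taken.

A *random excitation matrix* $V$ has independent columns of one of two types:

- *monochromatic:* $e_f$, with $f$ uniform;
- *Rademacher:* a vector of independent uniform signs, divided by $\sqrt{N_f}$.

After this normalization, the noise bound is $\eta=\eta_0$ in the first case and $\eta=\eta_0/\sqrt{N_f}$ in the second. In both cases, every fixed $X$ with $N_f$ columns satisfies

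$$\mathbb E\|XV\|_{\rm av}^2=\|X\|_{\rm av}^2. \tag{2}$$

### B. Sparsity Model

The result we improve is the following.

*Theorem 1 (JBOS Recovery [1, Th. 8]):* From $M\ge CN_D^{1/6}sL^4$ monochromatic samples drawn independently from the JBOS distribution, quadratically constrained basis pursuit returns $\widehat A$ with

$$\|A-\widehat A\|_{\rm av}\le C\big(s^{-1/2}\sigma_s(B)_1+\eta_0\big) \tag{3}$$

with probability at least $1-N^{-\ln^3N}$.

We say that $\Psi$ has the *$s$-RIP* if $\frac67\|z\|_2^2\le\|\Psi z\|_2^2\le\frac87\|z\|_2^2$ for all $s$-sparse $z$.

*Theorem 2 (Random Isometries):*

(a) [5, Th. 1.1] Sample $d$ orthonormal functions, bounded by $K$, at $m\ge CK^2s\ln^2(2sK^2)\ln(ed)$ independent points from their orthogonality measure. The sampling matrix divided by $\sqrt m$ has the $s$-RIP with probability at least 0.999.

(b) [18, Lemma 5.1] Let $V$ be Rademacher with $m$ columns, and fix a $d$-dimensional space of rows. With probability at least $1-2e^{Cd-cm}$, every $z$ in this space satisfies $\frac67\|z\|_{\rm av}^2\le\|zV\|_{\rm av}^2\le\frac87\|z\|_{\rm av}^2$.

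The complex case of (b) follows by separating real and imaginary parts.

*Theorem 3 (Orthogonal Matching Pursuit [19], [20, Th. 6.25]):* If $\Psi$ has the $13s$-RIP, then $12s$ iterations of orthogonal matching pursuit on any data $y$ give $\hat z$ with $\|y-\Psi\hat z\|_2\le C\|y-\Psi z\|_2$ for all $s$-sparse $z$.

Since $\hat z-z$ is $13s$-sparse, it follows that

$$\|\hat z-z\|_2\le C\|y-\Psi z\|_2\quad\text{for all $s$-sparse }z. \tag{4}$$

We call this *decoding at sparsity $s$*. If $13s$ exceeds the number of columns, ordinary least squares gives (4).

## III. Theoretical Analysis

### A. Monochromatic Measurements

The cost of finding a mode depends on how its energy is spread across the band.

*Definition 4:* The *kurtosis* of a nonzero row $z$ is

$$\kappa(z)=\frac{N_f^{-1}\sum_f|z_f|^4}{\|z\|_{\rm av}^4}.$$

Let $\epsilon_{\rm row}(k,\nu)$ be the distance in $\|\cdot\|_{\rm av}$ from $A$ to the matrices having at most $k$ nonzero rows, each of kurtosis at most $\nu$. Let $\epsilon_{\rm row}(k)$ be the same distance without the kurtosis constraint.

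Kurtosis is at most the peak-to-average power ratio $\max_f|z_f|^2/\|z\|_{\rm av}^2$. A mode of roughly constant magnitude thus has $\kappa=O(1)$, however rapidly its phase varies. By Cauchy-Schwarz, a row that is $J$-sparse in delay has $\kappa\le J$.

*Theorem 5 (Adaptive Monochromatic Estimation):* Let $1\le k\le N_D$, $1\le J\le N_f$, and $\nu\ge1$. There are two-batch monochromatic schemes with the following guarantees, each holding for every fixed $A$ with probability at least 0.9.

(a) Let $\mathcal V$ be a known $J$-dimensional space of rows, and let $\epsilon_{\mathcal V}$ be the $\|\cdot\|_{\rm av}$-distance from $A$ to the matrices with all rows in $\mathcal V$. Then

$$M\le CN_D^{1/6}k\nu L^4+4kJ$$

measurements give

$$\|A-\widehat A\|_{\rm av}\le C\big(\epsilon_{\rm row}(k,\nu)+\epsilon_{\mathcal V}+\eta_0\big). \tag{5}$$

(b) With $M\le CN_D^{1/6}k\nu L^4+CkJL^3$, bound (5) holds with $\epsilon_{\mathcal V}$ replaced by the distance to the matrices whose rows are each $J$-sparse in delay. The delays may be unknown and may differ between rows.

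*Proof:* See Section V-C.

In [1], the main application of Theorem 1 is to devices with a common support and smooth frequency dependence. For these we obtain the following.

*Corollary 6 (Smooth Devices):* Let the columns of $A$ be the values of a $2\pi$-periodic $C^p$ function $a(\zeta)$, $p\ge1$, at $N_f$ equispaced points of a period. Assume that $a$ is supported on $k$ coordinates. Let $\Gamma_p^2$ be the mean of $\|a^{(p)}\|_2^2$ over a period, and let $\nu_*$ be the largest kurtosis of a nonzero row of $A$. If $3\le2j+1\le N_f$ and $\nu\ge\min(\nu_*,2j+1)$, then

$$M\le CN_D^{1/6}k\nu L^4+4k(2j+1)$$

adaptive monochromatic measurements give $\|A-\widehat A\|_{\rm av}\le C(\Gamma_pj^{-p}+\eta_0)$ with probability at least 0.9.

*Proof:* See Section V-C.

By comparison, [1, Ths. 8 and 9] use order $N_D^{1/6}kjL^4$ measurements and bound the approximation term by $C\kappa'(p)N_f(N_Dk)^{1/2}j^{3/2-p}$, where $\kappa'(p)$ depends on the device. Corollary 6 never requires a larger order of measurements. With $\nu=\nu_*$, each additional unknown costs four measurements instead of order $N_D^{1/6}L^4$.

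### B. Polychromatic Measurements

*Theorem 7 (Adaptive Polychromatic Estimation):* Let $1\le k\le N_D$. There are adaptive polychromatic schemes with the following guarantees, each holding for every fixed $A$ with probability at least 0.9.

(a) For any integer $s\ge k$, a total of

$$M\le C\big(N_D^{1/6}k+s\big)L^4$$

measurements in $O(\ln(2k))$ batches gives

$$\|A-\widehat A\|_{\rm av}\le C\Big(\epsilon_{\rm row}(k)+\sigma_s(B)_2+\eta_0\sqrt{\ln(2N_f)/N_f}\Big). \tag{6}$$

(b) Let $\mathcal V$ be a known $J$-dimensional space of rows, possibly all of $\mathbb C^{N_f}$. For $r\geq 1$, let $\epsilon_{r,\mathcal V}$ be the $\|\cdot\|_{\rm av}$-distance from $A$ to the matrices of rank at most $r$ with rows in $\mathcal V$. Then

$$M\le CN_D^{1/6}kL^4+Cr(k+J)$$

measurements in three batches give $\|A-\widehat A\|_{\rm av}\le C(\epsilon_{\rm row}(k)+\epsilon_{r,\mathcal V}+\eta_0)$.

*Proof:* See Section V-D.

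To compare with Theorem 1, apply part (a) at sparsity $2s$, with $k\le2s$ any bound on the number of rows containing the $2s$ largest entries of $B$. Then

$$\epsilon_{\rm row}(k)\le\sigma_{2s}(B)_2\le s^{-1/2}\sigma_s(B)_1,$$

so (6) implies (3). The choice $k=\min(2s,N_D)$ is always valid. In general, the measurement bound improves by a factor of order $\min(s/k,N_D^{1/6})$.

The small noise term in (6) reflects the greater power of a sign excitation. At equal power it would be $\eta_0\sqrt{\ln(2N_f)}$.

*Remark 8:* Our guarantees concern each fixed device, whereas the RIP argument behind Theorem 1 is uniform over devices and has a smaller failure probability. Ours can be reduced to $\delta$ by making $O(\ln(1/\delta))$ runs and returning the output with the smallest median distance to all outputs. When more than half of the runs succeed, this at most triples the error bound.

### C. Lower Bounds

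Let $\omega=e^{2\pi\mathrm i/N_f}$, and let $\mathcal V_J$ be spanned by the rows $(\omega^{lf})_f$ for $0\le l<J$. Let $\mathcal C(k,J,\nu)$ consist of the matrices with at most $k$ nonzero rows, each in $\mathcal V_J$ and of kurtosis at most $\nu$.

Call a scheme *stable* on a class if, for every $A$ in the class, every $\eta_0\ge0$, and all admissible noise,

$$\mathbb P\big(\|A-\widehat A\|_F\le N\eta_0\big)\ge3/4.$$

This allows much more noise amplification than the theorems above once $n_{\max}$ exceeds an absolute constant.

*Theorem 9 (Necessary Measurement Numbers):* Consider the full Wigner system with $n_{\max}\ge12$. Let $1\le k\le n_{\max}$, $1\le J\le N_f$, and $\nu\ge2$ be integers. Suppose a randomized scheme using at most $M$ measurements is stable on $\mathcal C(k,J,\nu)$.

(a) In all cases, $M\ge kJ$ and $M\ge cN_D^{1/6}k/L^{5/2}$.

(b) If the scheme is monochromatic, then $M\ge cN_D^{1/6}k\min(\nu,J)/L^{7/2}$.

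(c) If the scheme is nonadaptive, then $M\ge cN_D^{1/6}kJ/L^{5/2}$.

All bounds except $M\ge kJ$ remain valid on the rank-one members of the class. If $\nu\ge J$ and $1\le r\le\min(k,J)$, stability on the members of rank at most $r$ requires $M\ge r\max(k,J)$.

*Proof:* See Section V-E.

Taking $J=\lfloor s/k\rfloor$ shows that Theorem 7(a) is optimal up to logarithms for $k\le n_{\max}$ and $k\le s\le kN_f$. The last two statements do the same for Theorem 7(b) with $\mathcal V=\mathcal V_J$. Table I collects the results for the sparse model.

**TABLE I.** Optimal measurement numbers on $\mathcal C(k,J,\nu)$, up to powers of $L$, for large $n_{\max}$, $k\le n_{\max}$, and $2\le\nu\le J$.

| | Monochromatic | Polychromatic |
|---|---|---|
| Nonadaptive | $N_D^{1/6}kJ$ | $N_D^{1/6}kJ$ |
| Adaptive | $N_D^{1/6}k\nu+kJ$ | $N_D^{1/6}k+kJ$ |

For example, take $J\asymp N_D^{1/6}$ and $\nu=O(1)$. Up to logarithms, two monochromatic batches need $kN_D^{1/6}$ readings, while every nonadaptive method needs $kN_D^{1/3}$.

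The case $\nu=J$ addresses the hypothesis in [1] that polychromatic measurements are beneficial. In the worst case over this class, they give a gain beyond logarithms only in combination with adaptivity.

## IV. Conclusion

Adaptive sampling confines the factor $N_D^{1/6}$ in the JBOS guarantee to the search for active modes. With monochromatic equipment, this gain requires the modes to have moderate kurtosis. With polychromatic equipment, that condition is unnecessary.

Our lower bounds do not cover $k>n_{\max}$ or the $\mu=\pm1$ subsystem. We have also counted scalar readings rather than positioner time, and have not tested the schemes numerically. These questions remain for future work.

## V. Supplementary Material: Proofs

### A. Locating the Active Modes

*Lemma 10:* One batch of $CN_D^{1/6}k\nu L^4$ monochromatic measurements gives a set $S$ of $k$ rows such that, with probability at least 0.98,

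$$\|A_{S^c}\|_{\rm av}\le C\big(\epsilon_{\rm row}(k,\nu)+\eta\big).$$

With Rademacher excitations, $CN_D^{1/6}kL^4$ measurements give the same bound with $\epsilon_{\rm row}(k)$.

*Proof:* Let $Z$ attain the relevant distance. In the Rademacher case set $\nu=3$. For a nonzero row $z$ of $Z$ and a random excitation $v$, the variable $\xi=|zv|^2$ satisfies

$$\mathbb E\xi=\|z\|_{\rm av}^2,\qquad\mathbb E\xi^2\le\nu(\mathbb E\xi)^2.$$

This is the kurtosis assumption in the monochromatic case, and follows by expanding the fourth moment in the Rademacher case.

Let $V$ have $R=\lceil8\nu\ln(1000k)\rceil$ columns $v_l$. The inequality $\mathbb Ee^{-t\xi}\le\exp(-t\mathbb E\xi+t^2\mathbb E\xi^2/2)$ for $t\ge0$ gives

$$\mathbb P\big(\|zV\|_{\rm av}^2<\tfrac12\|z\|_{\rm av}^2\big)\le e^{-R/(8\nu)}.$$

Thus, with probability at least 0.999,

$$\|z\|_{\rm av}^2\le2\|zV\|_{\rm av}^2\quad\text{for every row $z$ of }Z. \tag{7}$$

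Independently draw $\lceil CN_D^{1/6}kL^3\rceil$ positions. By Theorem 2(a), their normalized sampling matrix $\Psi$ has the $13k$-RIP with probability at least 0.999. Measure every position with every excitation. For each $l$ this gives $\Psi Av_l$ with an error of Euclidean norm at most $\eta$.

Decode each of these vectors at sparsity $k$, and collect the results as the columns of $X$. Since each $Zv_l$ is $k$-sparse, (4) yields

$$\|X-ZV\|_{\rm av}\le C\big(\|\Psi(A-Z)V\|_{\rm av}+\eta\big).$$

Orthonormality and (2) give $\mathbb E\|\Psi(A-Z)V\|_{\rm av}^2=\|A-Z\|_{\rm av}^2$. By Markov's inequality, the right side is at most $C(\|A-Z\|_{\rm av}+\eta)$ with probability at least 0.99.

Let $S$ index the $k$ rows of $X$ of largest norm. Since $ZV$ has at most $k$ nonzero rows, $\|X-X_S\|_{\rm av}\le\|X-ZV\|_{\rm av}$. Hence

$$\|(ZV)_{S^c}\|_{\rm av}\le\|ZV-X_S\|_{\rm av}\le2\|X-ZV\|_{\rm av}.$$

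Now use (7) and $\|A_{S^c}\|_{\rm av}\le\|A-Z\|_{\rm av}+\|Z_{S^c}\|_{\rm av}$. ∎

### B. Two Least-Squares Designs

The first design is the randomized barrier method of Chkifa and Dolbeault [12], which builds on [11]. We include a proof of the version we need.

*Lemma 11:* Let $\mathcal U$ be a $d$-dimensional subspace of $L_2$ of a probability space. There is a random design of $4d$ weighted points, depending only on $\mathcal U$, with the following property. For each fixed $F$ observed with noise bounded by $\eta$, the weighted least-squares fit $\widehat F\in\mathcal U$ satisfies

$$\mathbb E\|F-\widehat F\|_2^2\le9\operatorname{dist}(F,\mathcal U)^2+8\eta^2.$$

*Proof:* Let $u(x)\in\mathbb C^d$ list an orthonormal basis of $\mathcal U$. Starting from $G=0$ and $\ell=-d$, we maintain

$$G\succ\ell I,\qquad\operatorname{tr}(G-\ell I)^{-1}=1.$$

Put $P=(G-\ell I)^{-1}$ and $Q=(G-(\ell+\frac12)I)^{-1}$. Since $P\preceq I$, the matrix $Q$ is positive definite, and $Q=P+\frac12PQ$. Let $\Delta=\operatorname{tr}Q-1=\frac12\operatorname{tr}PQ$. Cauchy-Schwarz gives $\operatorname{tr}PQ^2\ge(\operatorname{tr}PQ)^2$, so $\operatorname{tr}Q^2\ge2\Delta+2\Delta^2$. Consequently,

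$$h(x)=u(x)^*(Q^2/\Delta-Q)u(x)$$

has integral at least $1$.

Draw $x$ with density proportional to $\max(h,0)$. Add $u(x)u(x)^*/h(x)$ to $G$, increase $\ell$ by $\frac12$, and give $x$ the weight $1/(d\,h(x))$. By the Sherman-Morrison formula the new trace is $\operatorname{tr}Q-\Delta=1$, so the invariant persists. For fixed $g$, the conditional expectation of $|g(x)|^2/h(x)$ is at most $\|g\|_2^2$.

After $4d$ steps, $G\succ dI$. The points $x_j$ and weights $w_j$ therefore satisfy

$$\sum_jw_j|g(x_j)|^2\ge\|g\|_2^2\quad(g\in\mathcal U),\qquad \mathbb E\sum_jw_j|g(x_j)|^2\le4\|g\|_2^2\quad(g\text{ fixed}).$$

Let $F_0$ be the orthogonal projection of $F$ onto $\mathcal U$. Least squares is an orthogonal projection in the weighted norm, so

$$\|\widehat F-F_0\|_2^2\le2\sum_jw_j|(F-F_0)(x_j)|^2+2\eta^2\sum_jw_j.$$

Take expectations and add $\|F-F_0\|_2^2$. ∎

The second design, due to Cohen and Migliorati [13], oversamples to suppress interference from modes outside the fitted set.

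*Lemma 12:* Let $|S|=d$, and let $\Lambda\ge\ln(2d)$ be an integer. There is a random design of $8d\Lambda$ weighted positions with the following property. For each fixed $a\in\mathbb C^{N_D}$, the least-squares fit $\hat a$ supported on $S$, computed from readings of $\phi^Ta$ with noise bounded by $\eta$, satisfies

$$\mathbb E\|\hat a-a_S\|_2^2\le\frac2\Lambda\|a_{S^c}\|_2^2+8\eta^2.$$

*Proof:* Draw $m=8d\Lambda$ independent positions with density $q=d^{-1}\sum_{i\in S}|\phi_i|^2$, and set $w_j=1/(mq(x_j))$. The weighted Gram matrix $G$ of $(\phi_i)_{i\in S}$ has mean $I$ and positive semidefinite summands of norm $d/m$. The matrix Chernoff inequality [21] gives

$$\mathbb P\big(\lambda_{\min}(G)<\tfrac12\big)\le de^{-m/(8d)}\le\tfrac12.$$

Before measuring, redraw until $G\succeq I/2$. This at most doubles the expectation of any nonnegative quantity.

Let $g=\phi^Ta_{S^c}$. Its contribution to $\hat a-a_S$ is $G^{-1}b$, where $b_i=\sum_jw_j\overline{\phi_i(x_j)}g(x_j)$ for $i\in S$. Before conditioning, these summands are centered, so $\mathbb E\|b\|_2^2\le(d/m)\|a_{S^c}\|_2^2$. The noise contribution has squared norm at most $2\eta^2\sum_jw_j$, and $\mathbb E\sum_jw_j\le1$ before conditioning. The claim follows from

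$$\|\hat a-a_S\|_2^2\le8\|b\|_2^2+4\eta^2\sum_jw_j.\qquad∎$$

### C. Proofs of Theorem 5 and Corollary 6

Apply Lemma 10 and condition on its output $S$.

*Theorem 5(a):* The map sending $A$ to $(x,f)\mapsto\phi(x)^TAe_f$ is an isometry from $\|\cdot\|_{\rm av}$ to $L_2$ of the product probability measure. Apply Lemma 11 to the image of the matrices supported on $S$ with rows in $\mathcal V$. This space has dimension $kJ$, and its distance from $A$ is at most $\|A_{S^c}\|_{\rm av}+\epsilon_{\mathcal V}$. Markov's inequality gives (5).

*Theorem 5(b):* Choose $4k$ positions by applying Lemma 11 to $\operatorname{span}\{\phi_i:i\in S\}$. Measure each with every column of an independent random excitation matrix $V$. Columnwise least squares gives a matrix $Y$, supported on $S$, for which Lemma 11 and (2) yield

$$\mathbb E\|Y-AV\|_{\rm av}^2\le9\|A_{S^c}\|_{\rm av}^2+8\eta^2.$$

Thus, for any fixed $Z$ and either type of excitation, with probability at least 0.99,

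$$\|Y-ZV\|_{\rm av}\le C\big(\|A_{S^c}\|_{\rm av}+\|A-Z\|_{\rm av}+\eta\big). \tag{8}$$

Take $V$ monochromatic with $\lceil CJL^3\rceil$ columns. By Theorem 2(a) for the Fourier system, it has the $13J$-RIP in the delay basis with probability at least 0.999. Let $Z$ be a closest matrix to $A$ whose rows are $J$-sparse in delay. Decode each row of $Y$ in $S$ at sparsity $J$, and set the other rows of $\widehat A$ to zero. Summing the squares of (4) gives $\|\widehat A-Z_S\|_{\rm av}\le C\|Y-ZV\|_{\rm av}$. Combine this with (8) and

$$\|A-Z_S\|_{\rm av}\le\|A_{S^c}\|_{\rm av}+\|A-Z\|_{\rm av}.\qquad∎$$

*Corollary 6:* Let $c_l\in\mathbb C^{N_D}$ be the Fourier coefficients of $a$, with the origin placed at a grid point. Let $Z$ sample the partial sum over $|l|\le j$, and let $\mathcal V$ be spanned by these $2j+1$ exponentials.

In any residue class modulo $N_f$, the sum of $|l|^{-2p}$ over $|l|>j$ is at most $2j^{-2p}\sum_{t\ge1}t^{-2}\le4j^{-2p}$. Discrete Parseval and Cauchy-Schwarz give

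$$\|A-Z\|_{\rm av}^2=\sum_{b\bmod N_f}\Big\|\sum_{l\equiv b,\ |l|>j}c_l\Big\|_2^2\le4j^{-2p}\sum_l|l|^{2p}\|c_l\|_2^2=4j^{-2p}\Gamma_p^2.$$

This bounds $\epsilon_{\mathcal V}$. If $\nu\ge\nu_*$, then $\epsilon_{\rm row}(k,\nu)=0$. If $\nu\ge2j+1$, then $Z$ is admissible in Definition 4, so $\epsilon_{\rm row}(k,\nu)\le2\Gamma_pj^{-p}$. Apply Theorem 5(a). ∎

### D. Proof of Theorem 7

Apply Lemma 10 with Rademacher excitations and condition on its output $S$. Here $\eta=\eta_0/\sqrt{N_f}$.

*1) The scheme for part (a):* Set $\Lambda=8\lceil\log_2(2k)\rceil$, $S_0=S$, and $\widehat A=0$. While $S_t$ is nonempty, put

$$k_t=|S_t|,\qquad J_t=\lceil\Lambda s/k_t\rceil,\qquad m_t=\lceil CJ_tL\rceil,$$

and perform the following round.

1. Draw the positions of Lemma 12 for $S_t$, and an independent Rademacher matrix $V$ with $m_t$ columns. Measure all pairs and subtract the readings predicted by $\widehat A$. Least squares on $S_t$ gives rows $y_i=a_iV+h_i$ for $i\in S_t$, where $a_i$ is row $i$ of $A$ and $h_i$ is the fitting error.
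2. Decode each $y_i$ at sparsity $J_t$ in the delay basis, obtaining $\hat a_i$.
3. Repeat the measurement and fit of step 1 with a fresh matrix $V'$, obtaining $y_i'=a_iV'+h_i'$. Compute the scores $c_i=\|y_i'-\hat a_iV'\|_{\rm av}$.
4. If $J_t\ge N_f$, set $S_{t+1}=\emptyset$. Otherwise let $S_{t+1}$ contain the $\lfloor k_t/2\rfloor$ rows with the largest scores. For each $i\in D_t:=S_t\setminus S_{t+1}$, write $\hat a_i$ into $\widehat A$.

The number $T$ of rounds is deterministic. Since $k_t\le k2^{-t}$ and $J_t\ge2^t$,

$$T\le\Lambda,\qquad T\le\lceil\log_2N_f\rceil+1. \tag{9}$$

A round uses $16k_t\Lambda m_t\le Cs\Lambda^2L$ measurements, so all rounds together use at most $CsL^4$.

*2) The error added in one round:* Let $Z$ correspond to a best $s$-entry approximation of $B$, and denote its rows by $z_i$. Put $\tau_i=\|a_i-z_i\|_{\rm av}$ and $\sigma^2=\sum_i\tau_i^2=\sigma_s(B)_2^2$. Define

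$$e_t=\|(A-\widehat A)_{S_t^c}\|_{\rm av}$$

at the start of round $t$. Thus $e_0=\|A_{S^c}\|_{\rm av}$, and $e_T$ is the final error.

Within round $t$, put $r_i=\|a_i-\hat a_i\|_{\rm av}$ and $\xi_t^2=\sum_{i\in S_t}(\|h_i\|_{\rm av}^2+\|h_i'\|_{\rm av}^2)$. Lemma 12 and (2) give

$$\mathbb E[\xi_t^2\mid\text{earlier rounds}]\le4e_t^2/\Lambda+16\eta^2. \tag{10}$$

Let $\mathcal E_t$ be the event that $V$ has the $13J_t$-RIP in the delay basis and that, for every $i\in S_t$,

$$\|(a_i-z_i)V\|_{\rm av}\le2\tau_i,\qquad\tfrac12r_i\le\|(a_i-\hat a_i)V'\|_{\rm av}\le2r_i.$$

The matrix $V'$ is drawn after the $\hat a_i$ are fixed. Apply Theorem 2(b) with a union bound over at most $N_f^{13J_t}$ supports and $2k$ individual rows. If the constant in $m_t$ is large enough, $\mathcal E_t$ has conditional failure probability at most $1/(100\Lambda)$.

Assume $\mathcal E_t$ holds. Call $i\in S_t$ *light* if $z_i$ is $J_t$-sparse in delay, and *heavy* otherwise. By (4), light rows satisfy

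$$r_i^2\le C\big(\tau_i^2+\|h_i\|_{\rm av}^2\big). \tag{11}$$

All rows in $S_t$ satisfy

$$r_i\le2c_i+2\|h_i'\|_{\rm av},\qquad c_i\le2r_i+\|h_i'\|_{\rm av}. \tag{12}$$

There are fewer than $s/J_t\le k_t/\Lambda$ heavy rows. If one exists, then $J_t<N_f$ and $k_t>8$. In that case $S_{t+1}$ contains at least $\lfloor k_t/2\rfloor-k_t/8\ge k_t/4$ light rows. Each has a score at least as large as every score in $D_t$. Therefore, by (11) and (12),

$$\sum_{i\in D_t\text{ heavy}}c_i^2\le\frac4\Lambda\sum_{i\in S_t\text{ light}}c_i^2\le\frac C\Lambda(\sigma^2+\xi_t^2).$$

Now use (11) for the light rows of $D_t$ and (12) for its heavy rows. For absolute constants $C_1,C_2\ge1$,

$$e_{t+1}^2-e_t^2=\sum_{i\in D_t}r_i^2\le C_1\sum_{i\in D_t}\tau_i^2+C_2\Big(\frac{\sigma^2}\Lambda+\xi_t^2\Big). \tag{13}$$

*3) Accumulation over the rounds:* Define

$$b_0=e_0^2+C_1\sigma^2,\qquad b_{t+1}=b_t+C_2(\sigma^2/\Lambda+\xi_t^2).$$

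Let $I_t$ be the indicator of $\mathcal E_0\cap\dots\cap\mathcal E_{t-1}$, with $I_0=1$. The sets $D_t$ are disjoint, so (13) gives $e_t^2\le b_t$ whenever $I_t=1$. Also $\sigma^2\le b_t$. By (10),

$$\mathbb E[I_{t+1}b_{t+1}]\le\mathbb E[I_tb_{t+1}]\le\Big(1+\frac{5C_2}\Lambda\Big)\mathbb E[I_tb_t]+16C_2\eta^2.$$

Since $T\le\Lambda$, iteration gives

$$\mathbb E[I_Te_T^2]\le C(e_0^2+\sigma^2+T\eta^2).$$

Moreover, $\mathbb P(I_T=1)\ge0.99$. Markov's inequality, Lemma 10, and (9) prove (6).

*4) Part (b):* Let $Z$ attain $\epsilon_{r,\mathcal V}$. In the second batch, form $Y$ as in (8), using a Rademacher matrix $V$ with $m=\lceil Cr\rceil$ columns. This takes $4km$ measurements.

If $Z=0$, put $Z'=0$. Otherwise let the rows of $Q$ be a Euclidean orthonormal basis of the row space of $Z$. By Theorem 2(b), with probability at least 0.99, $G=QV$ has full row rank and $\|G^\dagger\|_{2\to2}\le2\sqrt{N_f/m}$. Since $Z=(ZV)G^\dagger Q$, the matrix $Z'=YG^\dagger Q$ satisfies

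$$\|Z-Z'\|_{\rm av}\le2\|Y-ZV\|_{\rm av}.$$

Consider the matrices with columns in the range of $Y$ and rows in $\mathcal V$. This space is known to the scheme, contains $Z'$, and has dimension at most $mJ$. Apply Lemma 11 to it as in Theorem 5(a), using at most $4mJ$ monochromatic measurements. Bound (8), Lemma 10, and Markov's inequality complete the proof. ∎

### E. Proof of Theorem 9

We use the classical method of hiding a localized signal at a random location. The localization combines highest-weight Wigner functions with Jackson-type kernels. Set

$$\lambda=\lceil4\log_2N\rceil+17,\qquad\varepsilon=e^72^{-\lambda}.$$

For an integer $d\ge1$, put $q=\lceil d/\lambda\rceil$ and

$$G_d(w)=\Big(\frac{1+w+\dots+w^{q-1}}q\Big)^\lambda.$$

This polynomial has degree at most $d-1$ and satisfies $G_d(1)=1$. Taking $\arg w\in(-\pi,\pi]$, we have

$$|G_d(w)|\le\max(1,|w|)^d\times\begin{cases}1&\text{always},\\2^{-\lambda}&\text{if }|\arg w|\ge4\pi/q.\end{cases} \tag{14}$$

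For $|w|\le1$, this follows by summing the geometric series and using $|1-w|\ge|\arg w|/\pi$. For $|w|>1$, factor out $w^{q-1}$ and apply the same estimate to $1/w$.

*Lemma 13:* If $n_{\max}\ge12$ and $k\le n_{\max}$, there is a random $k$-sparse $u\in\mathbb C^{N_D}$ that always satisfies $\|u\|_2\ge1/N$ and $\sup_x|\phi(x)^Tu|\le e^7$, and such that, for each fixed $x$,

$$\mathbb P\big(|\phi(x)^Tu|>\varepsilon\big)\le\pi_0:=\frac{CL^{5/2}}{kN_D^{1/6}}.$$

*Proof:* Put $h=\lfloor n_{\max}/2\rfloor$ and $d=\lfloor\sqrt k\rfloor$. Independently choose a uniform integer $a\in[h/3,2h/3]$ and uniform angles $\theta_1,\theta_2$. With $t_0=a/h$ and $t=\cos^2(\beta/2)$, define

$$w_1=\frac t{t_0}e^{-\mathrm i(\alpha+\gamma+\theta_1)},\qquad w_2=\frac{1-t}{1-t_0}e^{-\mathrm i(\gamma-\alpha+\theta_2)},$$

$$H=w_1^aw_2^{h-a}G_d(w_1)G_d(w_2).$$

The highest-weight formula

$$D_n^{\mu n}=\pm\binom{2n}{n+\mu}^{1/2}\cos^{n+\mu}(\beta/2)\sin^{n-\mu}(\beta/2)\,e^{-\mathrm i(\mu\alpha+n\gamma)}$$

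shows that $w_1^bw_2^{b'}$ is a multiple of $D_{b+b'}^{\,b-b',\,b+b'}$. Hence $H$ has at most $d^2\le k$ Wigner terms, each of degree at most $h+2(d-1)\le n_{\max}$. Define $u$ by $\phi^Tu=\sqrt{\sin\beta}\,H$.

At a point where $w_1=w_2=1$ we have $H=1$. Since $|D_n^{\mu m}|\le1$,

$$1\le\|u\|_2\sqrt{k\pi(2n_{\max}+1)/2}\le N\|u\|_2.$$

Let $\Delta=|t-t_0|$. Pinsker's inequality for Bernoulli distributions gives $|w_1^aw_2^{h-a}|\le e^{-2h\Delta^2}$. At most one of $|w_1|,|w_2|$ exceeds one, and both are at most $e^{3\Delta}$. Furthermore, $d^2\le3h$, so

$$3d\Delta\le h\Delta^2+\frac{9d^2}{4h}\le h\Delta^2+7.$$

By (14), $|H|\le e^{7-h\Delta^2}$, with an extra factor $2^{-\lambda}$ if either $|\arg w_i|\ge4\pi/q$. Thus $|H(x)|>\varepsilon$ requires

$$|a-ht|<\sqrt{\lambda h},\qquad|\arg w_1|<4\pi/q,\qquad|\arg w_2|<4\pi/q.$$

For fixed $x$ with $0<t<1$, these events are independent. Their probabilities are at most $C\sqrt{\lambda/h}$, $4\lambda/d$, and $4\lambda/d$, whose product is at most $\pi_0$. If $t\in\{0,1\}$, then $H=0$. ∎

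In the next two arguments take $\eta_0=2N_f\varepsilon$. Our choice of $\lambda$ ensures

$$N\eta_0<\frac1{32N^2}. \tag{15}$$

*1) Adaptive schemes:* Let $A=\pm ug$, with $u$ from Lemma 13, an independent uniform sign, and a row $g$ chosen as follows.

For (a), let $g$ be the all-ones row. Any fixed polychromatic measurement then has noiseless magnitude above $\eta_0$ with probability at most $\pi_1=\pi_0$.

For (b), put $d=\min(\nu,J)$ and $g_f=G_d(\omega^{f-f_0})$, with $f_0$ uniform and independent. This row belongs to $\mathcal V_d$, so its kurtosis is at most $\nu$. By (14), $|g_f|\le1$, and for fixed $f$,

$$\mathbb P(|g_f|>2^{-\lambda})\le4\lambda/d+1/N_f\le5\lambda/d.$$

Any fixed monochromatic measurement therefore exceeds $\eta_0$ with probability at most $\pi_1=5\lambda\pi_0/d$.

In both cases $A\in\mathcal C(k,J,\nu)$ has rank one and $\|A\|_F\ge1/N$. Let the noise cancel every reading of magnitude at most $\eta_0$, and vanish otherwise.

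Fix the scheme's internal randomness, and consider the measurements it makes when every reading is zero. These do not depend on $A$. With probability at least $1-M\pi_1$, all of them are cancelled, so the scheme returns the same output for $ug$ and $-ug$. By (15), it then fails for at least one sign. Its average failure probability is at least $(1-M\pi_1)/2$, so stability requires $M\ge1/(2\pi_1)$. This proves (b) and the second bound in (a).

*2) Nonadaptive schemes:* Let $A=ug$, where

$$g_f=1+\sum_{l=0}^{J-1}z_l\omega^{lf}$$

and $z$ is independent of $u$ and uniform on the sphere of radius $1/(10\sqrt J)$ in $\mathbb C^J$. Then $0.9\le|g_f|\le1.1$, so $\kappa(g)<2$ and $A$ is a rank-one member of the class.

Call a measurement a *hit* if $|\phi(x)^Tu|>\varepsilon$. Let the noise vanish on hits and cancel all other readings, which is admissible by the choice of $\eta_0$.

Suppose $M\pi_0\le J/10$. By Markov's inequality, there are fewer than $J$ hits with probability at least 0.9. Fix the scheme's randomness and a vector $u$ for which this occurs. The readings depend on $z$ through fewer than $J$ linear functionals, so some unit vector $b$ lies in their common kernel. The reflection

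$$z\mapsto z-2(b^*z)b$$

preserves both the distribution of $z$ and all readings. Moreover,

$$\mathbb P\Big(|b^*z|^2\ge\frac{\|z\|_2^2}{10J}\Big)=\Big(1-\frac1{10J}\Big)^{J-1}\ge0.9.$$

On this reflection-invariant event, half the Frobenius distance between the two signals is

$$\|u\|_2\sqrt{N_f}\,|b^*z|\ge\frac1{32NJ}>N\eta_0.$$

The scheme fails for at least one of them. Its average failure probability is therefore at least $0.81/2>1/4$, which proves (c).

*3) Dimension bounds:* Take $\eta_0=0$. Fix $k$ rows and give their $kJ$ delay coefficients independent standard complex Gaussian values. Condition on the scheme's randomness and on $M<kJ$ readings. By induction on the readings, the conditional law is a nondegenerate Gaussian on an affine space of dimension at least $kJ-M$. Exact recovery thus has probability zero.

This remains true after conditioning on $A\in\mathcal C(k,J,\nu)$. That event has positive probability, because rows near the all-ones row have kurtosis below 2. Hence $M\ge kJ$.

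If $\nu\ge J$, the kurtosis constraint is automatic. Restricting to $r$ fixed rows, or to $k$ fixed rows and $r$ fixed delays, gives linear spaces of matrices of rank at most $r$ with dimensions $rJ$ and $rk$. The same Gaussian argument gives $M\ge r\max(k,J)$. ∎

## References

[1] M. A. Valdez, J. D. Rezac, M. B. Wakin, and J. A. Gordon, "Multi-frequency spherical near-field antenna measurements using compressive sensing," *IEEE J. Sel. Topics Signal Process.*, 2024, doi:10.1109/JSTSP.2024.3424310.

[2] H. Rauhut and R. Ward, "Sparse recovery for spherical harmonic expansions," 2011, arXiv:1102.4097.

[3] N. Burq, S. Dyatlov, R. Ward, and M. Zworski, "Weighted eigenfunction estimates with applications to compressed sensing," *SIAM J. Math. Anal.*, vol. 44, 2012.

[4] A. Bangun, A. Behboodi, and R. Mathar, "Sensing matrix design and sparse recovery on the sphere and the rotation group," *IEEE Trans. Signal Process.*, vol. 68, 2020.

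[5] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," *Appl. Comput. Harmon. Anal.*, vol. 53, 2021.

[6] W. Burstein, A. Iosevich, and B. Krause, "Fourier ratio and restricted isometry via entropic descent," 2026, arXiv:2609.22568.

[7] M. A. Qureshi, C. H. Schmidt, and T. F. Eibert, "Adaptive sampling in spherical and cylindrical near-field antenna measurements," *IEEE Antennas Propag. Mag.*, vol. 55, 2013.

[8] M. A. Davenport, A. K. Massimino, D. Needell, and T. Woolf, "Constrained adaptive sensing," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[9] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[10] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, vol. 22, 2009.

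[11] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[12] A. Chkifa and M. Dolbeault, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435.

[13] A. Cohen and G. Migliorati, "Optimal weighted least-squares methods," *SMAI J. Comput. Math.*, vol. 3, 2017.

[14] A. Andoni, L. Kamma, R. Krauthgamer, and E. Price, "Batch sparse recovery, or how to leverage the average sparsity," 2018, arXiv:1807.08478.

[15] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness," *SIAM Rev.*, vol. 53, 2011.

[16] A. Krishnamurthy and A. Singh, "Low-rank matrix and tensor completion via adaptive sampling," in *Proc. Adv. Neural Inf. Process. Syst.*, 2013.

[17] U. Haagerup and H. Schlichtkrull, "Inequalities for Jacobi polynomials," *Ramanujan J.*, vol. 33, 2014.

[18] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

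[19] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[20] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[21] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
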